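\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\title{\bf The $L^1$-regularization effect for positive recurrent birth--death processes and one-dimensional diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Z{\mathbb{Z}}
\def\d{\textup{d}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
Consider a positive recurrent birth--death process on $\Z_+$, or a positive recurrent diffusion on an interval with measurable coefficients. We give an explicit formula for a critical time $t_c\in[0,\infty]$ such that the semigroup at time $t$ has Talagrand's $L^1$-regularization property if $t>t_c$ and does not have it if $t<t_c$. Every value of $t_c$ occurs. We also estimate from both sides the upper limit of the gain over Markov's inequality at level $r$, relative to any non-increasing regularly varying function of $\log r$. The two estimates differ by universal constants and a change of the time parameter. In particular, unless the mean hitting times of a fixed state are bounded, the gain is never $o(1/\sqrt{\log r})$.
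\end{abstract}

\section{Introduction and main results}
Write $\Z_+=\{0,1,2,\dots\}$. Given birth rates $\lambda_n>0$ ($n\ge0$) and death rates $\mu_n>0$ ($n\geq1$), with $\mu_0=0$, let $(X_t)_{t\ge0}$ be the Markov chain with generator
$$\mathcal{M}f(n)=\lambda_n[f(n+1)-f(n)]+\mu_n[f(n-1)-f(n)],\quad n\in\Z_+.$$
We always assume that the chain is positive recurrent. This means that some probability measure $\pi$ satisfies $\pi_n\lambda_n=\pi_{n+1}\mu_{n+1}$ for all $n$, and that $\sum_{n\ge1}(\mu_n\pi_n)^{-1}=\infty$. The ${\rm M}/{\rm M}/\infty$ queue corresponds to $\lambda_n=\lambda$ and $\mu_n=n\mu$. For the semigroup $(P_t)_{t\ge0}$ of the chain, set
$$\Psi_t(r)=\sup\Big\{r\,\pi(P_tf\ge r):\ f\ge0,\ \int f\,\d\pi=1\Big\},\quad t,r>0.$$
Markov's inequality gives $\Psi_t\le1$. We say that $P_t$ \emph{regularizes} if $\Psi_t(r)\to0$ as $r\to\infty$.

Talagrand \cite{Tal} conjectured that the heat semigroup on the Boolean cube satisfies
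\begin{equation}\label{tal}
\Psi_t(r)=O\big(1/\sqrt{\log r}\big),\quad r\to\infty,
\end{equation}
uniformly in the dimension. For the Ornstein--Uhlenbeck semigroup, this was established through the works \cite{BBBOW,EL,Leh}, the last two of which rest on the semi-log-convexity of $P_tf$. The Boolean conjecture was recently proved by Lu, Guo and Fang \cite{LGF}, following Y. Chen \cite{ChenY}. It was extended to tensor powers of finite chains in \cite{Mar}; see also \cite{BK} for some non-local semigroups.

The question of which other semigroups regularize was taken up by Gozlan, Li, Madiman, Roberto and Samson \cite{GLMRS}. On an infinite state space it is a genuine question already in dimension one. Using semi-log-convexity, they proved \eqref{tal} for generators $f''-V'f'$ with $V$ smooth and symmetric, $0<c\le V''\le C$, and a further condition on higher derivatives. Using explicit kernels, they proved \eqref{tal} for Laguerre semigroups, and the bound $O(\sqrt{\log\log r/\log r})$ for the ${\rm M}/{\rm M}/\infty$ queue. They also showed that the semigroup of this queue is semi-log-convex, an estimate revisited by H. Chen and H. Li \cite{CL}.\footnote{We do not use \cite[Theorem 1.1]{CL}, whose constant needs correction for large times. With $p=e^{-\mu t}$, $u=\lambda(1-p)^2/\mu$ and $f={\bf 1}_{\{2\}}$, one has $P_tf(0)P_tf(2)/P_tf(1)^2=1-2p^2/(u+2p)^2$. This is below the stated bound $1-p^2/(u+p)^2$ when $u>\sqrt2\,p$.} However, semi-log-convexity cannot be the common cause of these results. As shown in \cite{GLMRS}, it fails for Laguerre semigroups, and on $\Z_+$ it does not imply the required deviation bound.

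For birth--death processes, the spectral gap, the logarithmic Sobolev inequality and strong ergodicity all have explicit criteria; see \cite{ChenMF}. We supply such a criterion for the regularization effect, together with the rate. Put $\bar\pi_n=\sum_{k\ge n}\pi_k$ and
\begin{equation}\label{w}
w_j=\sum_{n:\ e^{-j-1}<\bar\pi_n\le e^{-j}}\frac{\bar\pi_n}{\mu_n\pi_n},\quad j\ge1.
\end{equation}
Thus $w_j$ is the mean time needed to descend through the $j$-th shell of the tail of $\pi$. If $\sum_jw_j=\infty$, let $N(j,t)$ be the least $N\ge j$ with $w_j+\dots+w_N\ge t$, and put
$$S_j(t)=\big(w_j^2+\dots+w_{N(j,t)}^2\big)^{1/2}.$$
With the convention $e^{-t/0}=0$, define
\begin{equation}\label{a}
a_j(t)=\begin{cases} w_j/S_j(t),&\text{if }\sum_iw_i=\infty,\\ \exp(-t/w_j),&\text{if }\sum_iw_i<\infty.\end{cases}
\end{equation}
A \emph{gauge} is a positive, non-increasing, regularly varying function $b$ defined near $+\infty$, for instance $b=1$ or $b(x)=x^{-1/2}$. Here is the main result.

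\begin{theorem}\label{main}
There are universal constants $c,C>0$ such that the following holds for every positive recurrent birth--death process and every $t>0$.

{\rm(1)} If $w_j\not\to0$, then $P_t$ does not regularize.

{\rm(2)} If $w_j\to0$, then for every gauge $b$,
\begin{equation}\label{main-1}
c\,\limsup_{j\to\infty}\frac{a_j(t_2)}{b(j)}\le\limsup_{r\to\infty}\frac{\Psi_t(r)}{b(\log r)}\le C\,\limsup_{j\to\infty}\frac{a_j(t_1)}{b(j)}.
\end{equation}
Here $0<t_1<t<t_2$ are arbitrary if $\sum_jw_j=\infty$, while $t_1=t/40$ and $t_2=6t$ if $\sum_jw_j<\infty$.
\end{theorem}

\begin{remark}
(1) When $\sum_jw_j=\infty$, one should think of $S_j(t)$ as the fluctuation in the duration of a descent which ends in shell $j$ and lasts $t$ on average. The chain spends a time of order $w_j$ in that shell. So $a_j(t)$ measures how reliably the chain can be placed there at a prescribed time.

(2) The classical criteria can be read from the same sequence. The maximum of the Hardy quantity $\bar\pi_n\sum_{k=1}^n(\mu_k\pi_k)^{-1}$ over a non-empty shell $j$ lies between $w_j/e$ and $O(e^{-j})+\sum_{i\le j}e^{i+1-j}w_i$. Hence, by \cite{BG,Mic,ChenMF}, the spectral gap is equivalent to $w_j=O(1)$, discrete spectrum to $w_j\to0$, and the logarithmic Sobolev inequality to $w_j=O(1/j)$. Strong ergodicity, or boundedness of the mean hitting times of $0$, is equivalent to $\sum_jw_j<\infty$.
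\end{remark}

The choice $b=1$ gives the criterion. We write $A\asymp B$ if $A/B$ is bounded away from $0$ and $\infty$.

\begin{corollary}\label{crit}
Let $t_c=\inf\{t>0:\ \lim_ja_j(t)=0\}$, with $\inf\emptyset=\infty$.

{\rm(1)} $P_t$ regularizes for $t>t_c$, and does not regularize for $0<t<t_c$.

{\rm(2)} Every element of $[0,\infty]$ is the critical time $t_c$ of some chain with discrete spectrum. The value $\infty$ occurs even for a chain satisfying the logarithmic Sobolev inequality.

{\rm(3)} Each of the properties $t_c=0$ and $t_c<\infty$ passes to any chain whose stationary law and death rates satisfy $\pi'_n\asymp\pi_n$ and $\mu_n'\asymp\mu_n$.
\end{corollary}

We make no claim at $t=t_c$. The choice $b(x)=x^{-1/2}$ characterizes Talagrand's rate, and shows that only strongly ergodic chains can beat it.

\begin{corollary}\label{barrier}
The bound \eqref{tal} holds for some $t>0$ if and only if $a_j(t)=O(j^{-1/2})$ for some $t>0$. If $\sum_jw_j<\infty$, this is equivalent to $w_j=O(1/\log j)$. If $\sum_jw_j=\infty$, it implies the logarithmic Sobolev inequality. Moreover, every chain with $\sum_jw_j=\infty$ satisfies
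\begin{equation}\label{barrier-1}
\limsup_{r\to\infty}\sqrt{\log r}\;\Psi_t(r)\ge c\quad\text{for all }t>0,
\end{equation}
where $c>0$ is universal.
\end{corollary}

We turn to diffusions. Let $I$ be an open interval, and let $\varrho,\eta$ be positive Borel functions on $I$ such that $\int_I\varrho=1$ and $1/(\eta\varrho)$ is locally integrable. Consider the diffusion with generator $\varrho^{-1}(\eta\varrho f')'$, reflected at any endpoint that it can reach. Its stationary law is $\pi=\varrho\,\d x$, and $\Psi_t$ is defined as before. At the right end of $I$, put $\bar\pi(x)=\pi((x,\infty))$ and
\begin{equation}\label{wdiff}
w_j=\int_{\{e^{-j-1}<\bar\pi\le e^{-j}\}}\frac{\bar\pi(x)}{\eta(x)\varrho(x)}\,\d x,\quad j\ge1.
\end{equation}
At the left end, use $\pi((-\infty,x))$ in place of $\bar\pi(x)$. Each end then has its own numbers \eqref{a} and its own critical time.

\begin{theorem}\label{diff}
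For the diffusion above, if $w_j\not\to0$ at one of the ends, then no $P_t$ regularizes. Otherwise \eqref{main-1} holds with its first and last members replaced by their maxima over the two ends, where $t_1,t_2$ are chosen at each end as in Theorem \ref{main}. Corollary \ref{crit}{\rm(1)} holds with $t_c$ the larger of the two critical times, and \eqref{barrier-1} holds if $\sum_jw_j=\infty$ at one end at least.
\end{theorem}

For concrete models these theorems give the exact order.

\begin{corollary}\label{ex}
Let $t>0$.

{\rm(1)} Suppose that $\mu_n\asymp n^\gamma$ and $\lambda_n\asymp n^\beta$ for $n\ge1$, where $0<\gamma\le1$ and $\beta\le\gamma$, and that $\limsup_n\lambda_{n-1}/\mu_n<1$. Then $\limsup_r\Psi_t(r)/b(\log r)$ is positive and finite for
$$b(x)=(x^{-1}\log x)^{\gamma/2}\ \text{ if }\beta<\gamma,\qquad b(x)=x^{-\gamma/2}\ \text{ if }\beta=\gamma.$$

{\rm(2)} Let $I=\R$, $\eta\asymp1$ and $\varrho\asymp e^{-V}$, where $V\in C^1(\R)$ and $xV'(x)\asymp|x|^\alpha$ for large $|x|$, with $1<\alpha\le2$. Then $\Psi_t(r)\asymp(\log r)^{-(\alpha-1)/\alpha}$ as $r\to\infty$.
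\end{corollary}

The case $\beta=0$, $\gamma=1$ contains the ${\rm M}/{\rm M}/\infty$ estimate of \cite{GLMRS}. The case $\alpha=2$ contains their estimate for the generators $f''-V'f'$, without symmetry and without any condition on second or higher derivatives. All our results concern dimension one, and we assert nothing about tensor powers.

Like \cite{BBBOW,GLMRS}, we obtain the main upper bound by maximizing the transition density over the starting point. In place of an explicit kernel, we use a bound on passage time densities (Lemma \ref{key}), which builds on a factorization due to Keilson \cite{Kei} and Yamazato \cite{Yam}. Means and variances of passage times play a related role in the study of cutoff \cite{DLP}. The next section contains the proofs.

\section{Proofs of the main results}
We treat both classes of processes at once by passing to the natural scale. For a chain, move the state $n$ to the point $\sum_{k=1}^n(\mu_k\pi_k)^{-1}$. For a diffusion, apply a primitive of $1/(\eta\varrho)$. This does not affect $\Psi_t$. Now $\pi$ is a probability measure on $\R$ whose support $E$ is an unbounded increasing sequence or an interval. Functions on $E$ are extended affinely across the gaps of $E$, and as constants beyond its ends. The Dirichlet form on $L^2(\pi)$ becomes $\int_\R g'(x)^2\,\d x$. Write $F(x)=\pi((x,\infty))$, and let $T_x$ be the hitting time of $x\in E$. Unless stated otherwise, $c$ and $C$ denote positive universal constants which may change from line to line.

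We use three known facts. The first two are classical; see \cite[Chapters 4--6]{IM}.

\smallskip
(F1) $P_t$ has a symmetric continuous density $k_t(y,z)$ with respect to $\pi$. The function $s\mapsto k_s(z,z)$ is non-increasing, $k_t(y,z)^2\le k_t(y,y)k_t(z,z)$, and
\begin{equation}\label{renewal}
k_t(y,z)=\E_y[k_{t-T_z}(z,z);\,T_z<t],\quad y\ne z.
\end{equation}
For $\theta>0$, the function $g=\int_0^\infty e^{-\theta s}k_s(\cdot,z)\,\d s$ satisfies $\int g'^2\,\d x+\theta\int g^2\,\d\pi=g(z)$.

\smallskip
(F2) For $x<y$ in $E$, and $g$ bounded or non-negative,
$$G_xg(y):=\E_y\int_0^{T_x}g(X_s)\,\d s=\int_x^y\Big(\int_{(v,\infty)}g\,\d\pi\Big)\d v.$$
Normalize local time as the occupation density with respect to $\pi$. Under $\P_y$, the local time at $z\in E\cap(x,y]$ accumulated before $T_x$ is exponential with mean $z-x$. The local time at $z$ accumulated during a time interval $W$ has mean $\int_Wk_s(y,z)\,\d s$. Kac's formula $\E_yT_x^n=n!\,G_x^n1(y)$ and an integration by parts give
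\begin{equation}\label{moments}
\E_yT_x=\int_x^yF(v)\,\d v,\qquad \Var_y(T_x)=2\int_x^y\int_v^\infty F(z)^2\,\d z\,\d v.
\end{equation}

(F3) For $x<y$ in $E$, the law of $T_x$ under $\P_y$ is that of an independent sum $T'+T''$. Here $T'$ is a convergent, possibly empty, sum of independent exponential variables, and $T''$ is a mixture of exponential variables. See \cite{Kei} for birth--death processes, and \cite{Yam} for generalized diffusions, which include both of our classes.

\smallskip
If $T'\ne0$, its density is log-concave, and hence bounded by $\Var(T')^{-1/2}$. Convolution with a log-concave law preserves unimodality, so $T_x$ is unimodal, as first proved in \cite{Ros}. We refer to \cite{SW} for these two properties of log-concave laws.

Everything rests on the following estimate.

\begin{lemma}\label{key}
Let $x<y$ belong to $E$, and set
$$\sigma(x,y)^2=2\int_x^y(v-x)\,\pi((v,y])^2\,\d v>0.$$
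Then the density of $T_x$ under $\P_y$ is at most $6/\sigma(x,y)$.
\end{lemma}

\begin{remark}
By comparison with \eqref{moments}, $\sigma(x,y)^2$ is the variance of $T_x$ for the process reflected at $y$. It ignores rare long excursions above $y$, which can inflate the true variance without flattening the density. For a single step of a chain from $n$ to $n-1$, both $1/\sigma(x,y)$ and the maximum of the density equal $\mu_n$.
\end{remark}

\begin{proof}[Proof of Lemma \ref{key}]
Write $\sigma=\sigma(x,y)$ and fix $\xi>0$.

(1) We first show that
\begin{equation}\label{char}
|\E_ye^{i\xi T_x}|^2\le(1+\xi^2\sigma^2)^{-1}.
\end{equation}
For $z\ge x$, let $u(z)=\E_ze^{i\xi T_x}$, extended off $E$ as agreed. The Markov property gives $u=1+i\xi G_xu$. Hence the right derivative of $u$ is
$$p(z)=i\xi\int_{(z,\infty)}u\,\d\pi.$$
Put $g=|u|^2$ and $Q(z)=\int_{(z,\infty)}g\,\d\pi$. We have $\d(p\bar u)=|p|^2\,\d z-i\xi g\,\d\pi$, and $p\bar u\to0$ at $+\infty$ because $|u|\le1$. Therefore
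\begin{equation}\label{pu}
p(z)\bar u(z)=-\int_z^\infty|p(v)|^2\,\d v+i\xi Q(z).
\end{equation}
The real part of \eqref{pu} gives $g'(z)=-2\int_z^\infty|p|^2$, so $g$ is non-increasing. The imaginary part, together with the product rule for functions of bounded variation, gives
$$\d|p|^2={\rm Re}\big[(\bar p(z)+\bar p(z-))\,\d p\big]=-\xi^2\big(Q(z)+Q(z-)\big)\,\pi(\d z).$$
Integrating over $(z,\infty)$, we obtain for $x\le z<y$ that
$$|p(z)|^2=\xi^2\iint_{(z,\infty)^2}g(\max\{v,v'\})\,\pi(\d v)\pi(\d v')\ge\xi^2g(y)\,\pi((z,y])^2.$$
Since $g(x)=1$, it follows that
$$1-g(y)=2\int_x^y\int_z^\infty|p(v)|^2\,\d v\,\d z\ge2\int_x^y(v-x)|p(v)|^2\,\d v\ge\xi^2\sigma^2g(y).$$
This is \eqref{char}.

(2) In the notation of (F3), let $s^2=\Var(T')$, and let $T''$ be exponential with random mean $B$. If $\xi s\le1$, then $|\E e^{i\xi T'}|\ge1-\xi^2s^2/2\ge1/2$, and so $|\E e^{i\xi T''}|\le2/(\xi\sigma)$ by \eqref{char}. On the other hand, adding the real and imaginary parts of $\E e^{i\xi T''}=\E(1-i\xi B)^{-1}$ yields
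$$\sqrt2\,|\E e^{i\xi T''}|\ge\E\frac{1+\xi B}{1+\xi^2B^2}\ge\E\frac1{1+\xi B}.$$
Multiplying by $\xi$ and letting $\xi\uparrow1/s\in(0,\infty]$, we get $\E(s+B)^{-1}\le2\sqrt2/\sigma$. Given $B$, the density of $T'+T''$ is at most $\min\{1/s,1/B\}\le2/(s+B)$. Thus the density of $T_x$ is at most $4\sqrt2/\sigma\le6/\sigma$.
\end{proof}

Next we convert bounds on passage times into bounds on the kernel.

\begin{lemma}\label{kernel}
Let $y,z\in E$ and $t,\delta>0$. Let $D$ be a compact interval of length $|D|$ with $z\in D$ and $\pi(D)>0$, and put $\Lambda=|D|/\delta+1/\pi(D)$.

{\rm(i)} If $y\in D$ and $t\ge\delta$, then $k_t(y,z)\le e\Lambda$.

{\rm(ii)} If $y>z$ and the density of $T_z$ under $\P_y$ is at most $1/\delta$ on $(t-\delta,t)$, then $k_t(y,z)\le2e\Lambda$.

{\rm(iii)} If $y>z$, then $k_t(y,z)\le80/\pi([z,y])$.
\end{lemma}

\begin{proof}
Take $g$ as in (F1) with $\theta=1/\delta$. For $v\in D$ we have $g(z)\le g(v)+|D|^{1/2}\|g'\|_{L^2(\d x)}$. Averaging over $v$ with respect to $\pi$ and applying the Cauchy--Schwarz inequality gives
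$$g(z)^2\le\Big(|D|+\frac{\delta}{\pi(D)}\Big)\Big(\int g'^2\,\d x+\frac1\delta\int g^2\,\d\pi\Big)=\delta\Lambda\,g(z).$$
Consequently
\begin{equation}\label{diag}
k_\delta(z,z)\le\frac1\delta\int_0^\delta k_s(z,z)\,\d s\le\frac{e\,g(z)}{\delta}\le e\Lambda.
\end{equation}
The same bound holds at any $y\in D\cap E$, which proves (i).

For (ii), split \eqref{renewal} according to whether $t-T_z<\delta$. The two parts are at most $\delta^{-1}\int_0^\delta k_s(z,z)\,\d s$ and $k_\delta(z,z)$, so \eqref{diag} applies to both.

For (iii), let $m=\pi([z,y])$, and choose $v\in[z,y]$ such that $[z,v]$ and $[v,y]$ both have mass at least $m/2$. Then $\sigma(z,y)\ge(v-z)m/2$. By Lemma \ref{key}, part (ii) applies with $\delta=\sigma(z,y)/6$ and $D=[z,v]$. It gives $k_t(y,z)\le2e(12+2)/m\le80/m$.
\end{proof}

We now introduce the shells at the right end. For $j\ge1$, let
$$x_j=\min\{x:\ F(x)\le e^{-j}\}\in E,\qquad\ell_j=x_{j+1}-x_j,\qquad w_j^*=\sup_{i\ge j}w_i.$$
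On $[x_j,x_{j+1})$ we have $e^{-j-1}<F\le e^{-j}$, and both \eqref{w} and \eqref{wdiff} become $w_j=\int_{x_j}^{x_{j+1}}F$. Also $\pi([x_j,\infty))\ge e^{-j}\ge F(x_j)$. Hence
\begin{equation}\label{shell}
e^jw_j\le\ell_j\le e^{j+1}w_j,\qquad\pi([x_j,x_{j+1}])\ge e^{-j}/2.
\end{equation}
Moreover,
\begin{equation}\label{tail}
\int_v^\infty F^2\le\sum_{l\ge i}e^{-l}w_l\le Cw_i^*F(v),\quad v\in[x_i,x_{i+1}).
\end{equation}
The corresponding points at the left end are denoted by $x_j^-$, and each statement below has a mirror image. For a chain, $x_j^-=\min E$ for large $j$, so the left sequence $(w_j)$ is eventually zero and that end contributes nothing.

If $\sum_jw_j=\infty$, then $N(j+1,t)\ge N(j,t)$, so $S_{j+1}(t)^2\ge S_j(t)^2-w_j^2$. Together with the definition of $N(j,t)$, this shows that
\begin{equation}\label{S}
S_j(t)^2\le w_j^*(t+w_j^*),\qquad\text{and}\qquad S_j(t)\le2S_{j+1}(t)\ \text{ if }a_j(t)\le1/2.
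\end{equation}
In the next two lemmas, $t_1$ and $t_2$ are as in Theorem \ref{main}.

\begin{lemma}\label{upper}
Assume that $w_j\to0$ at both ends. Put $J=\lfloor\log r\rfloor-C_0$, where $C_0$ is a sufficiently large universal integer. For all sufficiently large $r$, every $f\ge0$ with $\int f\,\d\pi=1$ satisfies $P_tf<r$ on $E\cap[x_{J+1}^-,x_{J+1}]$, and
\begin{equation}\label{upper-1}
r\,\pi\big(\{P_tf\ge r\}\cap(x_{J+1},\infty)\big)\le C\sup_{j\ge J}a_j(t_1).
\end{equation}
\end{lemma}

\begin{proof}
Recall that $P_tf(z)=\int k_t(y,z)f(y)\,\pi(\d y)$.

(1) \emph{The central region.} Let $z\in E\cap[x_{J+1}^-,x_{J+1}]$ and $D=[x_{J+2}^-,x_{J+2}]$. Then $\pi(D)\ge1/2$, and $|D|=o(e^J)$ by \eqref{shell}. If $y\in D$, Lemma \ref{kernel}(i) with $\delta=t$ gives $k_t(y,z)\le e^J$ for large $J$. If $y\notin D$, the interval between $y$ and $z$ contains $[x_{J+1},x_{J+2}]$ or its mirror image, and Lemma \ref{kernel}(iii) gives $k_t(y,z)\le Ce^J$. Thus $P_tf(z)\le Ce^J<r$.

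For the rest of the proof, note that Lemma \ref{kernel}(iii) and symmetry also give
\begin{equation}\label{cross}
k_s(y,z)\le160e^J\quad\text{for all }s>0,\ y\le x_J,\ z>x_{J+1}.
\end{equation}

(2) \emph{The case $\sum_jw_j=\infty$.} Put $A=\sup_{j\ge J}a_j(t_1)$ and $S_i=S_i(t_1)$. By Markov's inequality we may assume that $A\le1/2$. We claim that
\begin{equation}\label{claim}
k_t(y,z)\le C(e^J+Ae^j)\quad\text{for }y\in E,\ z\in E\cap(x_j,x_{j+1}],\ j\ge J+1.
\end{equation}
Take $D=[x_J,x_{j+1}]$ and $\delta=S_{j+1}/36$. By \eqref{S}, $\delta\to0$ as $J\to\infty$, uniformly in $j$. By \eqref{shell} and \eqref{S}, we have $\pi(D)\ge e^{-J}/2$ and
$$|D|\le A\sum_{i=J}^je^{i+1}S_i\le AS_{j+1}\sum_{i=J}^je^{i+1}2^{j+1-i}\le CAe^jS_{j+1}.$$
So $\Lambda\le C(e^J+Ae^j)$ in Lemma \ref{kernel}. For $y\le x_J$, the claim follows from \eqref{cross}. For $x_J<y\le z$, it follows from Lemma \ref{kernel}(i). For $y>z$, by Lemma \ref{kernel}(ii) it suffices to check that the density $h$ of $T_z$ under $\P_y$ is at most $1/\delta$ on $(t-\delta,t)$. Let $N=N(j+1,t_1)$.

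(i) Suppose that $y\ge x_{N+2}$. If $v\in[x_l,x_{l+1})$ with $j+1\le l\le N$, then $(v,y]$ contains $[x_{l+1},x_{l+2}]$, whose mass is at least $e^{-l}/6$. Hence
$$\sigma(z,y)^2\ge\frac1{36}\sum_{l=j+1}^N\ell_l^2e^{-2l}\ge\frac{S_{j+1}^2}{36}.$$
Lemma \ref{key} gives $h\le36/S_{j+1}=1/\delta$ everywhere.

(ii) Suppose that $z<y<x_{N+2}$. By \eqref{moments} and \eqref{tail},
$$\E_yT_z\le w_j+\dots+w_{N+1}\le t_1+3w_J^*,\qquad\Var_y(T_z)\le Cw_J^*(t_1+3w_J^*).$$
A mode of a unimodal law lies within $\sqrt3$ standard deviations of its mean \cite{JR}. Since $t_1<t$ and $w_J^*\to0$, the density $h$ is non-increasing on $(t-2\delta,\infty)$ once $J$ is large, uniformly in $j,y,z$. For $s>t-\delta$ this gives $\delta h(s)\le\int_{s-\delta}^sh\le1$.

This proves \eqref{claim}. Choose $C_0$ so that $Ce^J\le r/2$ there. Then $\{P_tf\ge r\}$ can meet $(x_j,x_{j+1}]$, $j\ge J+1$, only if $e^{-j}\le2CA/r$. Applying $F(x_j)\le e^{-j}$ to the least such $j$ proves \eqref{upper-1}.

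(3) \emph{The case $\sum_jw_j<\infty$.} We may assume that $w_J^*>0$, as otherwise $F(x_J)=0$. Put
$$\theta=\frac1{20w_J^*},\qquad U(z)=\exp\Big(2\theta\int_{x_J}^zF\Big),\quad z\ge x_J.$$
For $v\in[x_i,x_{i+1})$ with $i\ge J$, summation over the shells $i+k$ gives
$$2\theta\int_v^\infty F^2U\le\frac{F(v)U(v)}{10}\sum_{k\ge0}e^{1-k}e^{(k+1)/10}\le F(v)U(v).$$
Hence $\int_{(v,\infty)}U\,\d\pi=F(v)U(v)+2\theta\int_v^\infty F^2U\le2F(v)U(v)$. Integrating in $v$, we find that $1+\theta G_{x_J}U\le U$. Iteration and Kac's formula yield $\E_ye^{\theta T_{x_J}}\le U(y)$ for $y>x_J$. When $J$ is so large that $\sum_{j\ge J}w_j\le t/4$, we conclude that
\begin{equation}\label{survive}
\P_y(T_{x_J}\ge t)\le e^{-\theta t/2}=\sup_{j\ge J}a_j(t/40),\quad y>x_J.
\end{equation}
Now $P_tf$ is the density of $X_t$ when $X_0$ has density $f$. Write it as $u_1+u_2$, where $u_1$ comes from the paths which stay above $x_J$ during $[0,t)$. The integral of $u_1$ is bounded by \eqref{survive}. By the strong Markov property and \eqref{cross}, $u_2\le160e^J\le r/2$ on $(x_{J+1},\infty)$. Markov's inequality for $u_1$ proves \eqref{upper-1}.
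\end{proof}

\begin{lemma}\label{lower}
{\rm(i)} If $w_j>0$ and $\kappa=\exp(-1-et/w_j)$, then $\Psi_t(\kappa e^j/2)\ge\kappa^2/4$.

{\rm(ii)} There is a universal $c_0>0$ such that, if $w_j\to0$ and $\sum_jw_j=\infty$, then for all large $j$,
$$\Psi_t(r)\ge re^{-j}/6\quad\text{whenever }0<r\le c_0e^ja_j(t_2).$$
\end{lemma}

\begin{proof}
(i) Let $g(z)=\min\{(z-x_j)^+/\ell_j,1\}$. Then $\int g\,\d\pi\le e^{-j}$, $\int g^2\,\d\pi\ge e^{-j-1}$ and $\int g'^2\,\d x=1/\ell_j\le e^{-j}/w_j$. Jensen's inequality for the spectral measure of $g$ gives $\int gP_tg\,\d\pi\ge\kappa e^{-j}$. Since $0\le g\le1$, we also have
$$\int gP_tg\,\d\pi\le\frac\kappa2e^{-j}+\pi(P_tg\ge\kappa/2).$$
Thus $\pi(P_tg\ge\kappa/2)\ge\kappa e^{-j}/2$. It remains to take $f=g/\int g\,\d\pi\ge e^jg$.

(ii) We may assume that $w_j>0$. Put $\varepsilon=(t_2-t)/4$ and
$$n=N(j,t+2\varepsilon),\quad N=N(j,t_2),\quad S=S_j(t_2),\quad y=x_{n+1}.$$
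Take $j$ so large that $w_j^*\le\varepsilon$. Then $n\ge j+1$ and $w_{n+1}+\dots+w_N\ge\varepsilon$. In particular $N>n$, and $(N-n)S^2\ge\varepsilon^2$ by the Cauchy--Schwarz inequality. The mean $M=\E_yT_{x_j}$ is at least $t+2\varepsilon$. We estimate the variance by \eqref{moments}, \eqref{shell} and \eqref{tail}, separating the terms with $l\le N$ from the others:
$$\Var_y(T_{x_j})\le2e\sum_{i=j}^n\sum_{l\ge i}e^{i-l}w_iw_l\le CS^2+C\varepsilon^2e^{-(N-n)}\le CS^2.$$
Also $\E_y(T_{x_j}-T_{x_{j+2}})=w_j+w_{j+1}\le2S$. By the inequalities of Chebyshev and Markov, there is a universal $K$ such that
$$\P_y\big([T_{x_{j+2}},T_{x_j}]\subset W\big)\ge9/10,\quad\text{where }W=[M-KS,M+KS].$$
By \eqref{S}, $W\subset(t,\infty)$ for large $j$.

Let $z\in E\cap[x_{j+1},x_{j+2}]$. The local time at $z$ before $T_{x_j}$ is all accumulated during $[T_{x_{j+2}},T_{x_j}]$. By (F2), it exceeds $\ell_j/2$ with probability at least $e^{-1/2}>3/5$. Hence $\int_Wk_s(y,z)\,\d s\ge\ell_j/4$. The function
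$$f=\frac1{|W|}\int_Wk_{s-t}(y,\cdot)\,\d s$$
is a probability density, and
$$P_tf(z)=\frac1{|W|}\int_Wk_s(y,z)\,\d s\ge\frac{\ell_j}{8KS}\ge\frac{e^ja_j(t_2)}{8K}.$$
Since $\pi([x_{j+1},x_{j+2}])\ge e^{-j}/6$, the assertion follows with $c_0=1/(8K)$.
\end{proof}

The main theorem now follows by combining the last two lemmas.

\begin{proof}[Proof of Theorem \ref{main}]
If $w_j$ is bounded away from zero along a subsequence, then so is $\kappa$ in Lemma \ref{lower}(i). This proves (1).

For (2), recall that a gauge satisfies $|\log b(x)|=O(\log x)$, and $b(x')\sim b(x)$ whenever $x'\sim x\to\infty$. Since $b$ is non-increasing,
$$\sup_{j\ge J}a_j(t_1)\le b(J)\sup_{j\ge J}\frac{a_j(t_1)}{b(j)}.$$
As $J\sim\log r$ in Lemma \ref{upper}, the upper bound in \eqref{main-1} follows.

For the lower bound, let $0<L<\limsup_ja_j(t_2)/b(j)$, and pass to a subsequence on which $a_j(t_2)\ge Lb(j)$. Since $a_j\le1$, we have $|\log a_j(t_2)|=O(\log j)$ along it. If $\sum_jw_j=\infty$, take $r_j=c_0e^ja_j(t_2)$ in Lemma \ref{lower}(ii). Otherwise take $r_j=\kappa e^j/2$ in Lemma \ref{lower}(i), and note that $1\ge\kappa^2\ge e^{-2}a_j(6t)$. In both cases $\log r_j\sim j$ and $\Psi_t(r_j)\ge ca_j(t_2)\ge cLb(j)$. This gives the lower bound.
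\end{proof}

\begin{proof}[Proof of Corollary \ref{crit}]
(1) If $\sum_jw_j<\infty$, then $a_j(t)\to0$ for all $t$, so $t_c=0$ and every $P_t$ regularizes. Suppose that $\sum_jw_j=\infty$. Then $a_j(t)$ is non-increasing in $t$. Furthermore,
\begin{equation}\label{aw}
a_j(t)\to0\text{ for some }t\quad\Longrightarrow\quad w_j\to0.
\end{equation}
Indeed, $w_j\ge t$ forces $a_j(t)=1$. So eventually $w_j^*\le t$, and then $w_j\le\sqrt2\,t\,a_j(t)$ by \eqref{S}. Now apply Theorem \ref{main} with $b=1$, choosing $t_1\in(t_c,t)$ or $t_2\in(t,t_c)$.

(2) Every positive sequence $(w_j)$ with divergent sum comes from a positive recurrent chain. To see this, take $\mu_n=((1-e^{-1})w_n)^{-1}$ and $\lambda_{n-1}=\mu_n/e$, so that $\bar\pi_n=e^{-n}$. The choice $w_j=1/j$ gives $t_c=0$.

Given $0<\tau<\infty$, form $(w_j)$ from consecutive groups. The $k$-th group consists of $k$ large terms equal to $1/k$, followed by $k^2$ small terms equal to $\tau/k^2$. If $t<\tau$ and $j$ indexes the last large term of a group, then $a_j(t)\ge(1+\tau^2)^{-1/2}$. If $t>\tau$ and $j$ lies in group $k$, then the large terms of groups $k$ and $k+1$ with indices in $[j,N(j,t)]$ sum to at least $\min\{1,t-\tau\}$. So $S_j(t)^2\ge\min\{1,t-\tau\}/(k+1)$, and $a_j(t)=O(k^{-1/2})$. Thus $t_c=\tau$.

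Finally, let $j_0=0$, $j_1=2$ and $j_{k+1}=j_k^2$ for $k\ge1$. Put $w_j=1/j_k$ for $j_{k-1}<j\le j_k$. Then $w_j\le1/j$ and $\sum_jw_j=\infty$, while $\sum_{j\ge j_k}w_j^2\le3/j_k^2$. Hence $a_{j_k}(t)\ge1/\sqrt3$ for all $t$, and $t_c=\infty$.

(3) Here constants may depend on the two chains, but not on $t$, and primes refer to the second chain. By \eqref{w}, there is an integer $K$ such that $w_j'\le C\sum_{|i-j|\le K}w_i$ for large $j$, and likewise with the chains exchanged. So the two series converge together, in which case $t_c=t_c'=0$.

Suppose that they diverge and that $a_j(t)\to0$. Let $N=N(j+K,t)$. By \eqref{aw}, for large $j$,
$$\sum_{l=j}^{N+K}w_l'\le C\sum_{l=j-K}^{N+2K}w_l<C_1t,\qquad\text{and so}\qquad S_{j+K}(t)^2\le C\sum_{l=j}^{N+K}(w_l')^2\le CS_j'(C_1t)^2.$$
By \eqref{S}, $w_j'\le CS_{j+K}(t)\max_{|i-j|\le K}a_i(t)$. Therefore $a_j'(C_1t)\to0$, which shows that $t_c'\le C_1t_c$.
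\end{proof}

\begin{proof}[Proof of Corollary \ref{barrier}]
The first assertion follows from \eqref{aw} and Theorem \ref{main} with $b(x)=x^{-1/2}$. The second is immediate from \eqref{a}.

Let $\sum_jw_j=\infty$, and suppose that $a_j(s)^2\le K/j$ for some $s,K>0$ and all large $j$. By \eqref{aw}, for each $j$ there is $l\ge j$ with $w_l=w_j^*=w_l^*>0$. For large $j$, \eqref{S} gives $S_l(s)^2\le2sw_l$, and hence
$$w_j\le w_l\le2s\,a_l(s)^2\le2sK/j.$$
This is the criterion for the logarithmic Sobolev inequality. It also shows that $R_j:=\sum_{i\ge j}w_i^2=O(1/j)$. On the other hand, $S_j(s)^2\le R_j$ implies that $R_{j+1}\ge(1-K/j)R_j$ for large $j$, so $\liminf_jj^KR_j>0$. Thus $K\ge1$.

We have shown that $\limsup_j\sqrt j\,a_j(s)\ge1$ for every $s>0$. Now \eqref{barrier-1} follows from Theorem \ref{main}(2) if $w_j\to0$, and from Theorem \ref{main}(1) otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{diff}]
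Lemmas \ref{upper} and \ref{lower} apply to diffusions, at either end. Add \eqref{upper-1} to its mirror image, use Lemma \ref{lower} at each end separately, and argue as in the proof of Theorem \ref{main}. This gives the first two assertions. The remaining ones follow as in the proofs of Corollary \ref{crit}(1) and \eqref{barrier-1}, which use only these assertions and the definition \eqref{a}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{ex}]
Implied constants may now depend on the coefficients and on $s>0$.

(1) The sequence $(\pi_n)$ eventually decreases at least geometrically. So $\bar\pi_n\asymp\pi_n$, each shell contains a bounded number of states, and $w_j\asymp n^{-\gamma}$ if shell $j$ contains $n$. Thus $w_j\to0$ and $\sum_jw_j=\infty$. As $\gamma\le1$, the shells $j,\dots,N(j,s)$ contain only states of order $n$. It follows that $S_j(s)^2\asymp n^{-\gamma}$ and $a_j(s)\asymp n^{-\gamma/2}$, whereas $a_j(s)=0$ for an empty shell. Finally, $j\asymp\log(1/\pi_n)$ is of order $n\log n$ if $\beta<\gamma$, and of order $n$ if $\beta=\gamma$. Theorem \ref{main} gives the result.

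(2) It suffices to compute at the right end. For large $x$, the function $V'$ is bounded below by a positive multiple of $x^{\alpha-1}$ on $[x,\infty)$, and $V$ varies by $O(1)$ on $[x,x+x^{1-\alpha}]$. Hence $\bar\pi(x)/\varrho(x)\asymp x^{1-\alpha}$ and $v:=\log(1/\bar\pi(x))\asymp x^\alpha$. Changing variables in \eqref{wdiff},
$$w_j=\int_j^{j+1}\frac{\bar\pi^2}{\eta\varrho^2}\,\d v\asymp j^{-2(\alpha-1)/\alpha}.$$
Since $2(\alpha-1)/\alpha\le1$, we get $N(j,s)=O(j)$, $S_j(s)^2\asymp w_j$ and $a_j(s)\asymp j^{-(\alpha-1)/\alpha}$. The upper bound follows from Theorem \ref{diff}.

For the lower bound at a given large $r$, apply Lemma \ref{lower}(ii) to the least $j$ with $c_0e^ja_j(2t)\ge r$. Then $j\sim\log r$ and $\Psi_t(r)\ge re^{-j}/6\ge c\,a_{j-1}(2t)$, as required.
\end{proof}

\end{document}
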